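# Online versus Statistical Learning in Dimension $d$: The Gap Is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

Online algorithms such as mirror descent are routinely used to solve statistical learning problems, and in the familiar geometries essentially nothing is lost by doing so. For a general norm on $\mathbb R^d$, however, the largest ratio between the optimal online rate and the optimal statistical rate was only known to lie between $\sqrt{\log d}$ and $\sqrt d$. We show that it is $d^{1/4}$, up to a factor $\sqrt{\log d}$. For every geometry, we give an online method whose regret is at most a constant times the geometric mean of the statistical rate and the dimension bound $\sqrt{dT}$. Conversely, we construct a norm in which statistical learning has rate $\sqrt{\log d/n}$, while every online algorithm suffers regret $\Omega(d^{1/4}\sqrt T)$. A variant of this norm has a dimension-free statistical rate and regret $\Omega(d^{1/4-\theta}\sqrt T)$, for any fixed $\theta>0$. The geometric mean bound is tight, up to logarithmic factors, for every value of the statistical rate.

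Online learning. Statistical learning. Rademacher complexity. Regret minimization.

## 1 Introduction

Learning a linear predictor from a convex class is studied in two standard models. In the *statistical* model, the data are drawn independently from an unknown distribution and performance is measured by the excess risk. In the *online* model, an adversary chooses the data and performance is measured by the regret [1, 2]. The first is governed by Rademacher complexity [3] and the second by its martingale analogue [4]. Every regret bound yields a risk bound [5], and mirror descent with a suitable regularizer is nearly optimal for regret in essentially every geometry [6]. This gives a general recipe for statistical learning, and it is natural to ask how much the recipe can lose.

In well-structured geometries it loses little. Strongly convex regularizers give sharp Rademacher bounds for the usual norms [7], and preconditioned gradient methods are minimax optimal over quadratically convex sets [8]. Sridharan [9] extended the optimality of mirror descent to statistical learning under structural conditions on the norm. Foster, Rakhlin and Sridharan [10] bound the regret by the Rademacher complexity times the UMD (unconditional martingale difference) constant of the norm, up to an additive logarithmic term.

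Without such structure the two models differ. Thresholds are learnable statistically but not online [11]. James [12] constructed a nonreflexive Banach space of type 2, and Pisier and Xu [13] gave simpler examples. In these spaces, sums of $T$ independent centered unit vectors have norm $O(\sqrt T)$, whereas martingales can have norm $\Omega(T)$ [14]. Such a martingale is indexed by a binary tree whose span can have dimension $2^T-1$, so in dimension $d$ these examples give a ratio of order $\sqrt{\log d}$ between the two rates. In the other direction, John's theorem bounds the ratio by $O(\sqrt d)$. We are not aware of better bounds for general norms. In particular, it was not known whether online learning is always within a polylogarithmic factor in $d$ of statistical learning.

In this paper, we determine the ratio up to a factor $\sqrt{\log d}$. The main contributions are the following.

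- Theorem 3 bounds the minimax regret, for arbitrary symmetric convex sets of decisions and of losses, by the geometric mean of the statistical rate and $\sqrt{dT}$. This lowers the general bound on the ratio from $\sqrt d$ to $d^{1/4}$.
- Theorems 5 and 6 give norms with a polynomial separation, and show that the exponent $1/4$ is optimal. Corollary 9 deduces that bounds based on strong convexity can be polynomially loose for every regularizer.
- Theorem 10 compares the two models at a single horizon. Theorem 11 shows that the geometric mean is the correct bound over the whole range of statistical rates.

The algorithm runs exponential weights over a net with a gradient method inside each cell, an architecture used for nonparametric regression by Gaillard and Gerchinovitz [15]. The lower bounds use a random norm and a net of matrices, in the tradition of Gluskin [16]. It is known that the threshold matrix can be approximated entrywise in low dimension [17]. Such an approximation controls only the embedded points, whereas for a norm one must control every distribution on the unit ball. Lemma 15 provides this control and is the main new ingredient.

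Section 2 states the problem and the algorithm, and Section 3 presents the upper and lower bounds. Section 4 treats single horizons and intermediate rates, and Section 5 concludes. All proofs are in the Supplementary Material.

### 1.1 Mathematical Preliminaries and Notations

We write $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms. For a positive definite matrix $Q$, we let $\|x\|_Q=\sqrt{x^\top Qx}$, and $\Pi_{\mathcal X,Q}$ is the projection onto $\mathcal X$ in this norm. For symmetric convex bodies $\mathcal X$ and $\mathcal G$, we set $h_{\mathcal X}(g)=\max_{x\in\mathcal X}\langle x,g\rangle$, and $\|\cdot\|_{\mathcal G}$ is the norm with unit ball $\mathcal G$.

The symbols $\sigma_i$ denote independent uniform signs and $\gamma_i$ independent standard normal variables, while $\gamma$ is a standard Gaussian vector. We often use Khintchine's inequality in the form
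$$\mathbb E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}.\tag{1}$$
Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and a subscript indicates dependence on a parameter.

## 2 Problem Formulation and Algorithm

A problem consists of a decision set $\mathcal X$ and a set $\mathcal G$ of loss vectors. The decision $x$ incurs the loss $\langle g,x\rangle$.

**Assumption 1.** The sets $\mathcal X,\mathcal G\subset\mathbb R^d$ are origin-symmetric convex bodies, scaled so that $\max_{x\in\mathcal X,\,g\in\mathcal G}\langle g,x\rangle=1$.

The basic example is the *normed case*, where $\mathcal G$ is the unit ball of a norm $\|\cdot\|$ and $\mathcal X$ is the unit ball of its dual. In that case $h_{\mathcal X}=\|\cdot\|_{\mathcal G}=\|\cdot\|$.

In the online model, the learner picks $x_t\in\mathcal X$ after seeing $g_1,\dots,g_{t-1}$. The minimax regret is
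$$\mathbf{Reg}_T=\inf_{\text{learner}}\ \sup_{g_1,\dots,g_T\in\mathcal G}\ \mathbb E\Big[\sum_{t=1}^T\langle g_t,x_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle g_t,x\rangle\Big],$$
where the expectation is over the learner's randomness. In the statistical model, the learner sees $n$ independent samples from a distribution $P$ on $\mathcal G$ with mean $\mu_P$, and outputs $\hat x\in\mathcal X$. The minimax excess risk is
$$\mathbf{Risk}_n=\inf_{\text{learner}}\ \sup_P\ \mathbb E\Big[\langle\mu_P,\hat x\rangle-\min_{x\in\mathcal X}\langle\mu_P,x\rangle\Big].$$

**Definition 2** (Rates). The statistical and online rates of $(\mathcal X,\mathcal G)$ are
$$\mathsf{Stat}=\sup_{n\ge1}\sqrt n\,\mathbf{Risk}_n,\qquad \mathsf{Onl}=\sup_{T\ge1}\frac{\mathbf{Reg}_T}{\sqrt T}.$$
The Rademacher complexity and its rate are
$$\mathbf{Rad}_n=\max_{g_1,\dots,g_n\in\mathcal G}\mathbb E\,h_{\mathcal X}\Big(\sum_{i=1}^n\sigma_ig_i\Big),\qquad \beta=\sup_{n\ge1}\frac{\mathbf{Rad}_n}{\sqrt n}.$$

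The rates $\beta$ and $\mathsf{Stat}$ agree up to constants (Lemma 13), and online-to-batch conversion gives $\mathsf{Stat}\le\mathsf{Onl}$. Our question is how large $\mathsf{Onl}/\mathsf{Stat}$ can be.

The algorithm uses the theorem of Kiefer and Wolfowitz [18]: there is a finitely supported probability measure $\xi$ on $\mathcal G$ such that $Q=\mathbb E_{g\sim\xi}[gg^\top]$ is positive definite and
$$\|g\|_{Q^{-1}}\le\sqrt d\,\|g\|_{\mathcal G}\qquad\text{for all }g\in\mathbb R^d.\tag{2}$$
We cover $\mathcal X$ by cells of radius $\delta$ in the norm $\|\cdot\|_Q$ and place one agent in each cell. Every agent runs preconditioned gradient descent with an adaptive step-size, as in [19, 20], and the learner plays a weighted average of the agents' points.

---

**Algorithm 1:** Adaptive gradient descent over a cover.

**input:** a radius $\delta>0$, a matrix $Q$ as in (2), and a maximal set $c_1,\dots,c_N\in\mathcal X$ with $\|c_i-c_j\|_Q>\delta$ for $i\ne j$.

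1. Set $\upsilon_0=1$. For all $i$, set $\mathcal X_i=\{x\in\mathcal X:\|x-c_i\|_Q\le\delta\}$, $x_{i,1}=c_i$ and $L_{i,0}=0$.
2. For $t=1,2,\dots$:
   - Set $\eta_t=\sqrt{(\log N)/\upsilon_{t-1}}$ and $p_{i,t}\propto\exp(-\eta_tL_{i,t-1})$, with $\sum_ip_{i,t}=1$.
   - Play $x_t=\sum_ip_{i,t}x_{i,t}$ and observe $g_t$.
   - Set $\upsilon_t=\upsilon_{t-1}+\|g_t\|_{\mathcal G}^2$ and $\alpha_t=\delta\sqrt{2/(d\upsilon_t)}$.
   - For all $i$, set $L_{i,t}=L_{i,t-1}+\langle g_t,x_{i,t}\rangle$ and $x_{i,t+1}=\Pi_{\mathcal X_i,Q}\big[x_{i,t}-\alpha_tQ^{-1}g_t\big]$.

---

With a single cell, this is gradient descent in John's position and has regret $O(\sqrt{dT})$. Smaller cells reduce the regret of each agent, and statistical learnability limits the number of cells that are needed.

## 3 Regret Analysis

### 3.1 Upper Bound

**Theorem 3.** *Suppose Assumption 1 holds. With $\delta^2=\beta/\sqrt d$, Algorithm 1 satisfies, for all $T$, all $g_1,\dots,g_T\in\mathcal G$ and all $x\in\mathcal X$,*
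$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le C\,d^{1/4}\sqrt{\mathsf{Stat}}\ \Big(1+\sum_{t=1}^T\|g_t\|_{\mathcal G}^2\Big)^{1/2}.$$
*In particular,*
$$\mathsf{Onl}\le C\sqrt{\mathsf{Stat}\cdot\sqrt d}\qquad\text{and}\qquad \mathsf{Onl}\le C\,d^{1/4}\,\mathsf{Stat}.\tag{3}$$

**Remark 4.** By linearization, the same regret bound holds for convex losses whose subgradients lie in $\mathcal G$. Note also that, by (3), the online rate can be of the maximal order $\sqrt d$ only if the statistical rate is of that order too.

### 3.2 Lower Bounds

Next, we show that the exponent in (3) is attained already in the normed case.

**Theorem 5.** *For every $d\ge1$ there is a norm on $\mathbb R^d$ with the following properties.*

*(a) For all $n$ and all $g_1,\dots,g_n\in\mathbb R^d$,*
$$\mathbb E\Big\|\sum_{i=1}^n\sigma_ig_i\Big\|\le C\sqrt{\log(2d)}\,\Big(\sum_{i=1}^n\|g_i\|^2\Big)^{1/2}.$$

*(b) For every $T$ there is a martingale difference sequence $g_1,\dots,g_T$ in the unit ball with*
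$$\mathbb E\Big\|\sum_{t=1}^Tg_t\Big\|\ge c\min\{T,\ d^{1/4}\sqrt T\}.$$

*Consequently, $\mathbf{Risk}_n\le C\sqrt{\log(2d)/n}$ and $\mathbf{Reg}_T\ge c\min\{T,d^{1/4}\sqrt T\}$ for all $n$ and $T$.*

The logarithm in the statistical rate can be removed at an arbitrarily small cost in the exponent. The result is an analogue of James's space in which a tree of depth $k$ fits in dimension close to $k^2$.

**Theorem 6.** *For every $\theta\in(0,1/4)$ and every $d\ge1$ there is a norm on $\mathbb R^d$ that satisfies Theorem 5(a) with $C\sqrt{\log(2d)}$ replaced by $C_\theta$, and for which*
$$\mathbf{Risk}_n\le\frac{C_\theta}{\sqrt n},\qquad \mathbf{Reg}_T\ge c_\theta\min\{T,\ d^{1/4-\theta}\sqrt T\}\qquad\text{for all }n,T.$$

Theorems 3 and 5 answer the question of Section 2.

**Corollary 7.** *For every $d\ge1$,*
$$\frac{c\,d^{1/4}}{\sqrt{\log(2d)}}\ \le\ \sup_{\text{norms on }\mathbb R^d}\frac{\mathsf{Onl}}{\mathsf{Stat}}\ \le\ \sup_{(\mathcal X,\mathcal G)}\frac{\mathsf{Onl}}{\mathsf{Stat}}\ \le\ C\,d^{1/4}.$$

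**Remark 8.** The separation carries over to supervised learning with features $a\in\mathcal G$ and predictors $a\mapsto\langle x,a\rangle$. For any 1-Lipschitz loss, the contraction inequality bounds the excess risk of empirical risk minimization by $C\,\mathbf{Rad}_n/n$ [3]. The martingales behind Theorems 5 and 6 have the form $g_t=\sigma_ta_t$, with $a_t$ determined by the past. Present $a_t$ as the feature and $\sigma_t$ as the label, under the absolute loss. Any real prediction has expected loss at least $1$, while $x\in\mathcal X$ has loss $1-\langle x,g_t\rangle$. The regret lower bounds therefore hold even for improper learners that see the feature before predicting.

#### 3.2.1 Does Strong Convexity Capture the Statistical Rate?

Suppose $\psi$ is 1-strongly convex on $\mathcal X$ with respect to the dual norm, and let $D^2=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi$. The analyses of mirror descent and of Rademacher complexity in [6, 7] then give the excess risk $O(D/\sqrt n)$. In general, no choice of $\psi$ makes this bound sharp.

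**Corollary 9.** *For the norm of Theorem 5, every continuous $\psi$ as above has $D^2\ge c\sqrt d$. Hence the bound $O(D/\sqrt n)$ requires $\Omega(\sqrt d/\varepsilon^2)$ samples to guarantee excess risk $\varepsilon$, although $O(\log(2d)/\varepsilon^2)$ samples suffice.*

## 4 An Extension to Single Horizons and Intermediate Rates

The rates in Definition 2 are suprema over all sample sizes. A problem may be easy at one sample size and relatively harder at larger ones, so we also compare the two models at the same horizon.

**Theorem 10.** *Suppose Assumption 1 holds. Then, for every $T$,*
$$\mathbf{Reg}_T\le C\log^{1/4}(2d)\,\Big(\mathbf{Rad}_T\cdot\sqrt{dT}\Big)^{1/2}\le C\big(d\log(2d)\big)^{1/4}\,\mathbf{Rad}_T.$$

The statistical rate ranges, in order of magnitude, from $1$ to $\sqrt d$. Together with the trivial bound $\mathbf{Reg}_T\le2T$, Theorems 3 and 10 are tight up to logarithmic factors throughout this range.

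**Theorem 11.** *For every $d\ge1$ and every $s\in[1,\sqrt d]$ there is a norm on $\mathbb R^d$ such that, for all $n$ and $T$,*
$$\mathbf{Rad}_n\le C\,s\sqrt{n\log(2d)},\qquad \mathbf{Reg}_T\ge c\min\Big\{T,\ \big(s\sqrt d\;T\big)^{1/2}\Big\}.$$

## 5 Conclusion

In dimension $d$, the online rate of a linear learning problem is at most a constant times the geometric mean of its statistical rate and $\sqrt d$, and there are norms that attain this bound up to logarithmic factors. The worst ratio between the two rates is therefore $d^{1/4}$ up to a factor $\sqrt{\log d}$, which corresponds to a factor of about $\sqrt d$ in the number of samples. We have not determined the exact logarithmic factor. In addition, Algorithm 1 may use exponentially many agents and our norms are random, so efficient algorithms and explicit examples remain to be found.

## 6 Supplementary Material

### 6.1 Auxiliary Lemmas

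We begin with standard facts about Gaussian variables.

**Lemma 12** [21, 22]. *Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$.*

*(a) (Sudakov) If $y_1,\dots,y_N$ have pairwise Euclidean distances at least $\delta$, then $\mathbb E\max_i\langle y_i,\gamma\rangle\ge c\,\delta\sqrt{\log N}$.*

*(b) If $Y_1,\dots,Y_N$ are centered Gaussian variables with variances at most $s^2$, then $\mathbb E\max_i|Y_i|\le s\sqrt{2\log(2N)}$.*

*(c) (Isoperimetry) If $\mathcal C$ is closed and $\mathbb P(\gamma\in\mathcal C)\ge1/2$, then $\mathbb P(\mathrm{dist}(\gamma,\mathcal C)>t)\le e^{-t^2/2}$ for all $t>0$.*

*(d) For all $y>0$, $\mathbb P\big(|\,\|\gamma\|_2^2-m|>2\sqrt{my}+2y\big)\le2e^{-y}$.*

*(e) In any normed space, $\mathbb E\|\sum_i\sigma_ig_i\|\le\sqrt{\pi/2}\ \mathbb E\|\sum_i\gamma_ig_i\|$.*

The next lemma follows from standard symmetrization and no-free-lunch arguments.

**Lemma 13.** *Under Assumption 1, $\mathbf{Risk}_n\le2\,\mathbf{Rad}_n/n$ for all $n$. Further, $1/8\le\mathsf{Stat}\le2\beta$ and $\beta\le16\,\mathsf{Stat}$.*

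*Proof.* Let $\hat x$ minimize $\langle\hat\mu,x\rangle$ over $\mathcal X$, where $\hat\mu$ is the sample mean. Its expected excess risk is at most $\mathbb E\,h_{\mathcal X}(\mu_P-\hat\mu)$, which is at most $2\,\mathbf{Rad}_n/n$ by symmetrization. Hence $\mathsf{Stat}\le2\beta$.

For the converse, note that $\mathbf{Rad}_n$ is nondecreasing in $n$, because $0\in\mathcal G$. Let $g_1,\dots,g_{2n}$ attain $\mathbf{Rad}_{2n}$. Draw signs $\sigma$, and let $P_\sigma$ be the law of $\sigma_ig_i$ for a uniform index $i$. Its mean is $\mu_\sigma=\frac1{2n}\sum_i\sigma_ig_i$. Let $I$ be the set of indices drawn in $n$ samples. Then $|I|\le n$, the set $I$ is independent of $\sigma$, and the signs outside $I$ remain uniform given the sample. Any learner therefore has
$$\mathbb E\langle\mu_\sigma,\hat x\rangle=\frac1{2n}\mathbb E\Big\langle\sum_{i\in I}\sigma_ig_i,\hat x\Big\rangle\ge-\frac{\mathbf{Rad}_n}{2n},\qquad\text{while}\qquad \mathbb E\min_{x\in\mathcal X}\langle\mu_\sigma,x\rangle=-\frac{\mathbf{Rad}_{2n}}{2n}.$$
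Thus $\mathbf{Rad}_{2n}\le\mathbf{Rad}_n+2n\,\mathbf{Risk}_n\le\mathbf{Rad}_n+2\sqrt n\,\mathsf{Stat}$. Since $\mathbf{Rad}_1=1$, summing over powers of two gives
$$\mathbf{Rad}_{2^j}\le1+5\cdot2^{j/2}\,\mathsf{Stat}.$$
By (1), $\mathbf{Rad}_n\ge\sqrt{n/2}$, and letting $j\to\infty$ yields $\mathsf{Stat}\ge1/8$. Finally, choosing $j$ with $n\le2^j<2n$, we get $\mathbf{Rad}_n\le1+5\sqrt{2n}\,\mathsf{Stat}\le16\sqrt n\,\mathsf{Stat}$. ∎

**Lemma 14.** *For all $g_1,\dots,g_T\in\mathcal G$ and $x\in\mathcal X$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\big(2\sqrt{\log N}+3\delta\sqrt d\big)\sqrt{\upsilon_T}.$$

*Proof.* Let $a_t=\|g_t\|_{\mathcal G}\le1$. We use the elementary inequality
$$\sum_{t=1}^T\frac{a_t^2}{(\sum_{s\le t}a_s^2)^{1/2}}\le2\Big(\sum_{t=1}^Ta_t^2\Big)^{1/2},\tag{4}$$
with $0/0=0$. By maximality, the cells cover $\mathcal X$. Choose $i$ with $x\in\mathcal X_i$. Then
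$$\begin{aligned}
\sum_{t=1}^T\langle g_t,x_{i,t}-x\rangle
&\overset{(i)}\le\sum_{t=1}^T\Big[\frac{\|x_{i,t}-x\|_Q^2-\|x_{i,t+1}-x\|_Q^2}{2\alpha_t}+\frac{\alpha_t}2\|g_t\|_{Q^{-1}}^2\Big]\\
&\overset{(ii)}\le\frac{2\delta^2}{\alpha_T}+\frac d2\sum_{t=1}^T\alpha_ta_t^2\ \overset{(iii)}\le\ 2\delta\sqrt{2d\,\upsilon_T}.
\end{aligned}$$
Here (i) holds because the projection is nonexpansive. Step (ii) uses (2), the monotonicity of $\alpha_t$, and the fact that $\mathcal X_i$ has diameter at most $2\delta$. Step (iii) uses (4).

It remains to compare $x_t$ with $x_{i,t}$, and we may assume $N\ge2$. The agents' losses in round $t$ lie in $[-a_t,a_t]$. For exponential weights with nonincreasing rates, the cumulative mix loss exceeds the loss of any agent by at most $(\log N)/\eta_T$ [23, Lemmas 1 and 2]. By Hoeffding's lemma, the learner's loss in round $t$ exceeds the mix loss by at most $\eta_ta_t^2/2$. Hence
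$$\sum_{t=1}^T\langle g_t,x_t-x_{i,t}\rangle\le\frac{\log N}{\eta_T}+\frac12\sum_{t=1}^T\eta_ta_t^2\le2\sqrt{\upsilon_T\log N},$$
where the last step uses $\upsilon_{t-1}\ge\sum_{s\le t}a_s^2$ and (4). Adding the two bounds proves the lemma. ∎

#### 6.1.1 Proof of Theorem 3

Let $g_1',g_2',\dots$ be independent with law $\xi$. By the central limit theorem, $n^{-1/2}\sum_{i\le n}\sigma_ig_i'$ converges in law to $Q^{1/2}\gamma$. Its second moments are bounded and $h_{\mathcal X}$ is Lipschitz, so
$$\mathbb E\,h_{\mathcal X}(Q^{1/2}\gamma)=\lim_{n\to\infty}\frac1{\sqrt n}\,\mathbb E\,h_{\mathcal X}\Big(\sum_{i=1}^n\sigma_ig_i'\Big)\le\beta.$$
Lemma 12(a), applied to the points $Q^{1/2}c_i$, gives $\sqrt{\log N}\le C\beta/\delta$. With $\delta^2=\beta/\sqrt d$, both $\beta/\delta$ and $\delta\sqrt d$ equal $d^{1/4}\sqrt\beta$. The regret bound now follows from Lemma 14 and $\beta\le16\,\mathsf{Stat}$. The inequalities in (3) follow from $\upsilon_T\le2T$ and $\mathsf{Stat}\ge1/8$. ∎

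### 6.2 A Random Tree

Next, we construct the tree used in all the lower bounds. Fix an integer $k\ge1$ and put
$$\rho=k/\sqrt d.$$
The *nodes* are the sign strings $v$ of length less than $k$. The *leaves* are the strings $\omega\in\{-1,1\}^k$, which we identify with $1,\dots,2^k$ in lexicographic order. We write $\omega_{<j}=(\omega_1,\dots,\omega_{j-1})$.

For a node $v$ of length $j-1$, define $s_v\in\mathbb R^{2^k}$ by $s_v(\omega)=\omega_j$ if $\omega_{<j}=v$, and $s_v(\omega)=0$ otherwise. The leaves below $v$ form an interval, so $s_v$ changes value at most three times.

For an array $Z=(z_v)$ of vectors in $\mathbb R^d$, let
$$u_\omega(Z)=\sum_vs_v(\omega)z_v=\sum_{j=1}^k\omega_jz_{\omega_{<j}},\qquad \pi(g)=\big(\langle u_\omega(Z),g\rangle\big)_\omega\in\mathbb R^{2^k}.$$

A partition of the leaves into intervals defines a linear *sampling map* $S$ on $\mathbb R^{2^k}$ by $(Sf)(\omega)=f(\bar\omega)$, where $\bar\omega$ is the first leaf of the interval that contains $\omega$.

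Part (a) of the next lemma says that the tree is faithfully represented. Part (b) says that, as seen by any Gaussian vector, the $2^k$ leaves reduce to polynomially many. This holds even when the covariance is chosen with knowledge of the tree.

**Lemma 15.** *Suppose $\rho\le1$. There is an array $Z$ with the following properties.*

*(a) For every node $v$, $\|z_v\|_2\le4$ and $\|\pi(z_v)-s_v\|_\infty\le28\rho$.*

*(b) For every centered Gaussian vector $G$ in $\mathbb R^d$ with $\mathbb E\|G\|_2^2\le1$, there is a nonrandom partition of the leaves into at most $25d^3$ intervals whose sampling map satisfies*
$$\mathbb E\,\|\pi(G)-S\pi(G)\|_\infty\le18\rho.$$

*Proof.* Let the $z_v$ be independent with law $\mathcal N(0,I/d)$.

*Step 1: property (a).* For every node $v$ and leaf $\omega$,
$$\langle u_\omega(Z),z_v\rangle-s_v(\omega)=s_v(\omega)\big(\|z_v\|_2^2-1\big)+\Big\langle\sum_{v'\ne v}s_{v'}(\omega)z_{v'},\,z_v\Big\rangle.\tag{5}$$
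By Lemma 12(d) with $y=5k$, outside an event of probability $2e^{-5k}$ we have
$$\big|\|z_v\|_2^2-1\big|\le2\sqrt{5k/d}+10k/d\le15\rho,$$
and hence $\|z_v\|_2\le4$. Given $z_v$, the last term of (5) is centered Gaussian with variance at most $k\|z_v\|_2^2/d$. Its absolute value is therefore at most $\sqrt{10}\,\rho\|z_v\|_2$, outside an event of probability $2e^{-5k}$. Since $15+4\sqrt{10}\le28$, a union bound shows that (a) fails with probability at most $2e^{-5k}(2^k+4^k)<0.1$.

*Step 2: a fixed covariance.* For a $d\times d$ matrix $A$ with $\|A\|_F\le1$ and any array $Z'$, define
$$F_A(Z')=\mathbb E_\gamma\max_\omega|\langle u_\omega(Z'),A\gamma\rangle|.$$
Given $\gamma$, each $\langle u_\omega(Z),A\gamma\rangle$ is centered Gaussian with variance $k\|A\gamma\|_2^2/d$. By Lemma 12(b),
$$\mathbb E_ZF_A(Z)\le\sqrt{2\log 2^{k+1}}\ \sqrt{k/d}\ \ \mathbb E\|A\gamma\|_2\le2\rho.$$
By Markov's inequality, the closed set $\{Z':F_A(Z')\le4\rho\}$ contains $Z$ with probability at least $1/2$. Apply Lemma 12(c) to the standard Gaussian vector $\sqrt d\,Z$, with $t^2=8d^3$. With probability at least $1-e^{-4d^3}$, there is a decomposition
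$$Z=Z'+\Delta,\qquad F_A(Z')\le4\rho,\qquad\sum_v\|\Delta_v\|_2^2\le8d^2.\tag{6}$$

*Step 3: a net of covariances.* The Frobenius unit ball contains a $(1/d)$-net $\mathcal A$ with at most $(3d)^{d^2}$ elements, and $(3d)^{d^2}e^{-4d^3}<0.1$. We can therefore fix an array $Z$ that satisfies (a) and admits a decomposition (6) for every $A\in\mathcal A$.

*Step 4: the partition.* Write the law of $G$ as that of $B\gamma$, where $\|B\|_F\le1$. Choose $A\in\mathcal A$ with $\|A-B\|_F\le1/d$, and take its decomposition (6). Call a node *heavy* if $\|\Delta_v\|_2>1/\sqrt d$. By (6), there are at most $8d^3$ heavy nodes. Cut the sequence of leaves wherever $s_v$ changes value for some heavy $v$. This produces at most $24d^3+1\le25d^3$ intervals.

Let $y_\omega=\sum_{v\text{ not heavy}}s_v(\omega)\Delta_v$. The sum has at most $k$ nonzero terms, so $\|y_\omega\|_2\le\rho$. Every heavy node has $s_v(\omega)=s_v(\bar\omega)$, and therefore
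$$u_\omega(Z)-u_{\bar\omega}(Z)=u_\omega(Z')-u_{\bar\omega}(Z')+y_\omega-y_{\bar\omega}.\tag{7}$$
It follows that
$$\begin{aligned}
\mathbb E\|\pi(G)-S\pi(G)\|_\infty
&\overset{(i)}\le\mathbb E\max_\omega|\langle u_\omega(Z)-u_{\bar\omega}(Z),A\gamma\rangle|+8k\,\mathbb E\|(B-A)\gamma\|_2\\
&\overset{(ii)}\le2F_A(Z')+2\rho\,\mathbb E\|A\gamma\|_2+8k/d\ \le\ 18\rho,
\end{aligned}$$
where (i) uses $\|u_\omega(Z)\|_2\le4k$, which follows from (a), and (ii) uses (7). ∎

The next lemma turns the tree into a martingale, using the blocking argument of [24].

**Lemma 16.** *Suppose $\rho\le1/56$, and let $Z$ be given by Lemma 15. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ such that $\|g\|\ge\|\pi(g)\|_\infty$ for all $g$, and $\|z_v\|\le R$ for all $v$. Then, for every $T$, there is a martingale difference sequence $g_1,\dots,g_T$ in the unit ball with*
$$\mathbf{Reg}_T\ \ge\ \mathbb E\Big\|\sum_{t=1}^Tg_t\Big\|\ \ge\ \frac1{4R}\min\{T,\sqrt{kT}\}.$$

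*Proof.* Against any martingale difference sequence, every learner has expected loss zero, while the best decision has loss $-\|\sum_tg_t\|$. This gives the first inequality.

Let $k'=\min\{k,T\}$ and $b=\lfloor T/k'\rfloor\ge T/(2k')$. Split the first $k'b$ rounds into $k'$ blocks of length $b$, and put $g_t=0$ afterwards. We build a leaf $\omega$ block by block. In block $j$, set $g_t=\sigma_tz_{\omega_{<j}}/R$. Let $Y_j$ be the sum of the signs in this block, and let $\omega_j=1$ if $Y_j\ge0$ and $\omega_j=-1$ otherwise. Set $\omega_j=1$ for $j>k'$.

By Lemma 15(a), $\omega_j\langle u_\omega(Z),z_{\omega_{<j}}\rangle\ge1-28\rho\ge1/2$. Hence
$$\Big\|\sum_{t=1}^Tg_t\Big\|\ge\Big\langle u_\omega(Z),\sum_{t=1}^Tg_t\Big\rangle\ge\frac1{2R}\sum_{j=1}^{k'}|Y_j|.$$
By (1), the right side has expectation at least $k'\sqrt{b/2}/(2R)\ge\sqrt{k'T}/(4R)$. ∎

#### 6.2.1 Proof of Theorem 5

Let $k=\lfloor\sqrt d/56\rfloor$. If $k=0$, then $d$ is bounded by a constant, and the Euclidean norm with $g_t=\sigma_te_1$ has the required properties. Otherwise $k\ge\sqrt d/112$ and $\rho\le1/56$. Take $Z$ from Lemma 15 and define
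$$\|g\|=\max\big\{\|g\|_2,\ \|\pi(g)\|_\infty\big\}.$$
Lemma 15(a) gives $\|z_v\|\le4$, so part (b) and the regret bound follow from Lemma 16.

For part (a), normalize so that $\sum_i\|g_i\|^2=1$, and let $G=\sum_i\gamma_ig_i$. Then $\mathbb E\|G\|_2^2\le1$, and every coordinate of $\pi(G)$ has variance at most $\sum_i\|\pi(g_i)\|_\infty^2\le1$. Let $S$ be the sampling map of Lemma 15(b). The vector $S\pi(G)$ consists of repetitions of at most $25d^3$ of these coordinates. By Lemma 12(b),
$$\mathbb E\|G\|\le\mathbb E\|G\|_2+\mathbb E\|\pi(G)-S\pi(G)\|_\infty+\mathbb E\|S\pi(G)\|_\infty\le1+18\rho+\sqrt{2\log(50d^3)}.$$
Lemma 12(e) now gives (a), and Lemma 13 gives the risk bound. ∎

#### 6.2.2 Proof of Theorem 6

We replace the maximum norm on the leaves by the norm of Pisier and Xu. For a real sequence $f$, let $\|f\|_{v_1}=|f_1|+\sum_j|f_{j+1}-f_j|$.

**Lemma 17** ([13]; see also [14, Chapter 12]). *For $2<p<\infty$, the real interpolation space $\mathcal V=(v_1,\ell_\infty)_{1-1/p,\,p}$ has type 2. Equivalently,*
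$$\mathbb E\Big\|\sum_i\gamma_if_i\Big\|_{\mathcal V}\le C_p\Big(\sum_i\|f_i\|_{\mathcal V}^2\Big)^{1/2}\qquad\text{for all }f_1,\dots,f_n\in\mathcal V.$$

We regard $f\in\mathbb R^{2^k}$ as a sequence by repeating its last entry. Since $\|f\|_\infty\le\|f\|_{v_1}$, the basic inequalities of real interpolation give, after multiplying the norm of $\mathcal V$ by a constant,
$$\|f\|_\infty\le\|f\|_{\mathcal V}\le C_p\|f\|_{v_1}^{1/p}\|f\|_\infty^{1-1/p}.\tag{8}$$
A sampling map extends to all sequences by letting its last interval run to infinity. It is then a contraction on both $v_1$ and $\ell_\infty$, and hence also on $\mathcal V$.

Let $p=2/\theta>8$ and $k=\lfloor d^{1/2-4/p}/56\rfloor$. If $k=0$, then $d$ is bounded in terms of $\theta$, and the Euclidean norm suffices. Otherwise $\rho\le d^{-4/p}/56$ and $\sqrt k\ge c\,d^{1/4-\theta}$. Take $Z$ from Lemma 15 and define the norm
$$\|g\|=\|g\|_2+\min_{f\in\mathbb R^{2^k}}\Big\{\|f\|_{\mathcal V}+\frac1\rho\|\pi(g)-f\|_\infty\Big\}.\tag{9}$$

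By (8) and $\rho\le1$, we have $\|g\|\ge\|\pi(g)\|_\infty$. Taking $f=s_v$ in (9), and using $\|s_v\|_{v_1}\le4$ and Lemma 15(a), we get $\|z_v\|\le4+C_p+28$. Lemma 16 gives the regret bound.

For the type inequality, let $\sum_i\|g_i\|^2=1$. Let $f_i$ attain the minimum in (9) for $g_i$, and put $r_i=\pi(g_i)-f_i$. Then
$$\sum_i\|f_i\|_{\mathcal V}^2\le1,\qquad\sum_i\|r_i\|_\infty^2\le\rho^2.$$
Set $G=\sum_i\gamma_ig_i$, $f=\sum_i\gamma_if_i$ and $r=\sum_i\gamma_ir_i$. Let $S$ be the sampling map that Lemma 15(b) provides for $G$. Using $S\pi(G)=Sf+Sr$ as a candidate in (9), we obtain
$$\mathbb E\|G\|\le\mathbb E\|G\|_2+\underbrace{\frac1\rho\,\mathbb E\|\pi(G)-S\pi(G)\|_\infty}_{I_1}+\underbrace{\mathbb E\|Sf\|_{\mathcal V}}_{I_2}+\underbrace{\mathbb E\|Sr\|_{\mathcal V}}_{I_3}.$$
The first term is at most $1$, and $I_1\le18$ by Lemma 15(b). Since $S$ is a contraction, Lemma 17 gives $I_2\le C_p$.

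To bound $I_3$, note that $Sr$ is constant on each of at most $25d^3$ intervals, so $\|Sr\|_{v_1}\le50d^3\|Sr\|_\infty$. Its values are centered Gaussian variables with variances at most $\rho^2$. By (8) and Lemma 12(b),
$$I_3\le C_p(50d^3)^{1/p}\,\rho\sqrt{2\log(50d^3)}\le C_p\,d^{-1/p}\sqrt{\log(50d^3)}\le C_p.$$
Thus $\mathbb E\|G\|\le C_\theta$. Lemmas 12(e) and 13 complete the proof. ∎

#### 6.2.3 Proofs of Corollaries 7 and 9

The upper bound in Corollary 7 is (3). The norm of Theorem 5 has $\mathsf{Stat}\le C\sqrt{\log(2d)}$ and $\mathsf{Onl}\ge c\,d^{1/4}$, which gives the lower bound.

For Corollary 9, follow-the-regularized-leader with a suitable multiple of $\psi$ has regret at most $2D\sqrt T$ [2, Theorem 2.11]. Comparing with Theorem 5 at any $T\ge\sqrt d$ gives $D\ge c\,d^{1/4}$. ∎

### 6.3 Proofs for Section 4

Points $g_1,\dots,g_j\in\mathcal G$ are *$\tau$-shattered* if there are levels $l_1,\dots,l_j$ such that, for every $e\in\{-1,1\}^j$, some $x\in\mathcal X$ has $e_i(\langle x,g_i\rangle-l_i)\ge\tau$ for all $i$. Let $\mathrm{fat}_\tau$ be the largest such $j$. The next lemma is the theorem of Mendelson and Vershynin, applied to the functions $g\mapsto\langle x,g\rangle$ in $L_2(\xi)$.

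**Lemma 18** [25, Theorem 1]. *There are universal constants $c_0,C_0>0$ such that, for $0<\delta<1$, every $\delta$-separated subset of $(\mathcal X,\|\cdot\|_Q)$ of size $N$ satisfies $\log N\le C_0\,\mathrm{fat}_{c_0\delta}\,\log(2/\delta)$.*

#### 6.3.1 Proof of Theorem 10

Let $r=\mathbf{Rad}_T/\sqrt T$. By (1), $r\ge1/\sqrt2$, which gives the second inequality of the theorem. With $\Lambda=\log(2d)$, the first inequality reads
$$\mathbf{Reg}_T\le C\big(r\sqrt{d\Lambda}\;T\big)^{1/2}.\tag{10}$$

Suppose $j\le T$ points are $\tau$-shattered. Repeat each of them $\lfloor T/j\rfloor$ times and pad with zeros. Let $Y_i$ be the sum of the signs attached to $g_i$, and choose $e_i$ to be the sign of $Y_i$. By (1),
$$\mathbf{Rad}_T\ge\mathbb E\sum_{i=1}^j\big(Y_il_i+\tau|Y_i|\big)\ge\frac\tau2\sqrt{jT}.$$
Therefore
$$\min\{\mathrm{fat}_\tau,T\}\le4r^2/\tau^2.\tag{11}$$

Put $\delta^2=r\sqrt{\Lambda/d}$, so that $\delta^2d=r\sqrt{d\Lambda}$. We distinguish three cases.

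- Suppose $\delta\ge1$. Every $x\in\mathcal X$ has $\|x\|_Q\le1$, so Algorithm 1 with radius $2$ has $N=1$. Lemma 14 gives regret $C\sqrt{dT}\le C\delta\sqrt{dT}$, which is (10).
- Suppose $\delta<1$ and $\mathrm{fat}_{c_0\delta}>T$. Then (11) gives $T\le Cr\sqrt{d/\Lambda}$, and (10) follows from $\mathbf{Reg}_T\le2T$.
- Suppose $\delta<1$ and $\mathrm{fat}_{c_0\delta}\le T$. Since $\delta\ge c\,d^{-1/4}$, we have $\log(2/\delta)\le C\Lambda$. Lemma 18 and (11) give $\log N\le Cr^2\Lambda/\delta^2=Cr\sqrt{d\Lambda}$, and Lemma 14 yields (10). ∎

#### 6.3.2 Proof of Theorem 11

Let $m=\lfloor s^2\rfloor$ and $d'=\lfloor d/m\rfloor\ge1$. Split the coordinates into $m$ blocks of dimension $d'$ and one remaining block, which may be empty. Give each of the first $m$ blocks the norm of Theorem 5, and give the last block the Euclidean norm. Define $\|g\|=\sum_{j=1}^{m+1}\|g^{(j)}\|$, where $g^{(j)}$ is the $j$-th block of $g$.

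For $g_1,\dots,g_n$ in the unit ball, Theorem 5(a) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_{i=1}^n\sigma_ig_i\Big\|\le C\sqrt{\log(2d)}\sum_{j=1}^{m+1}\Big(\sum_{i=1}^n\|g_i^{(j)}\|^2\Big)^{1/2}\le C\sqrt{(m+1)\,n\log(2d)}.$$
This is the bound on $\mathbf{Rad}_n$.

For the regret, let $m'=\min\{m,T\}$. In each of the first $m'$ blocks in turn, play an independent copy of the sequence of Theorem 5(b) for $\lfloor T/m'\rfloor\ge T/(2m')$ rounds, and pad with zeros. This is a martingale difference sequence in the unit ball, and the norms of the blocks add. Hence
$$\mathbf{Reg}_T\ge\mathbb E\Big\|\sum_{t=1}^Tg_t\Big\|\ge c\min\Big\{T,\ \big(m'\sqrt{d'}\;T\big)^{1/2}\Big\}.$$
If $m'=T$, the right side equals $cT$. Otherwise $m'\sqrt{d'}=m\sqrt{d'}\ge\sqrt{md/2}\ge s\sqrt d/2$. In both cases the claim follows. ∎
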